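# How Much Training Data Does a Cost-Aware Ambiguity Set Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-aware distributionally robust optimization (Cadro) uses $\tau$ training samples to shape an ambiguity set and $m$ further samples to calibrate it. We ask how large $\tau$ must be if the shape is not limited to one half-space. For convex Lipschitz problems with $n$ decision variables and $d$ scenarios, we determine the least worst-case conservatism of ambiguity sets that depend convexly on the calibration data. The bounds match up to universal constants in $\tau$, $m$, $n$, $d$ and the confidence level. In particular, the rate $m^{-1/2}$ is attainable if and only if $\tau+1$ is at least of order $\min\{m,n^2,d^2\}$. The optimal rate is attained by a new ambiguity set built from affine lower models of the cost.

## I. Introduction

This paper concerns the stochastic program

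$$\operatorname*{minimize}_{x\in X}\ \mathbb E[\ell(x,\xi)],\tag{1}$$

where $X\subseteq\mathbb R^n$, the variable $\xi$ takes $d$ values, and its distribution is known only through samples. Distributionally robust optimization (DRO) minimizes the largest expected cost over an *ambiguity set* of distributions. If this set contains the true distribution with high probability, then the optimal value certifies the out-of-sample cost. The certificate is useful to the extent that it is close to the optimal value of (1).

Classical ambiguity sets are balls around the empirical distribution. Relative entropy balls are optimal in a large deviations sense [1], but at a fixed confidence level, confidence regions can be much larger than the optimization problem requires [2], [3]. A total variation ball calibrated on $m$ samples, for instance, has radius of order $\sqrt{d/m}$. Fang et al. [4] constrain only the expected costs of feasible decisions, which gives a radius of order $\sqrt{n/m}$ up to logarithms.

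Schuurmans and Patrinos [5] take a different route. Their method, Cadro, computes a candidate decision from a *training* sample. It then uses a *calibration* sample to place a single half-space, whose normal is the cost vector of that candidate. They prove coverage and consistency, and choose the training size by a heuristic. Their later work [6] replaces the half-space by a stochastic dominance constraint, and lists bounds on conservatism and the use of several candidates as future work. Shapes are also learned from data in robust optimization [7] and in optimal transport DRO [8].

Cadro thus draws on two resources: knowledge of the cost, and data spent on the shape of the set. It is natural to ask how much of the second is needed once the first is fully exploited. To our knowledge, this question has not been studied. An answer requires a lower bound that covers every shape, and a shape that attains it.

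*Contributions.* (i) We determine the minimax trade-off between training data and conservatism, with no logarithmic gaps (Theorem 1). (ii) We deduce that order $\min\{m,n^2,d^2\}$ training samples are necessary and sufficient for the rate $m^{-1/2}$, whereas a single half-space always needs order $m$. (iii) We construct an ambiguity set attaining the trade-off. For $\tau\ge\min\{n,d\}$, its guarantee is obtained from one convex program of the size of the sample average approximation. Without any training, it still improves $\sqrt{d/m}$ to $d^{1/4}/\sqrt m$, in every dimension.

*Notation.* Let $[k]=\{1,\dots,k\}$, and let $\Delta_d$ be the probability simplex, with vertices $e_i$. For a vector $f$, inequalities, $|f|$, $f^2$ and the positive part $[f]_+$ are entrywise. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

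## II. Problem Statement

Let $\Xi=[d]$ with $d\ge2$. Write $\ell_i=\ell(\cdot,i)$, $L=(\ell_1,\dots,\ell_d)$, and

$$V(x,p)=\langle p,L(x)\rangle,\qquad V^\star(p)=\min_{x\in X}V(x,p).$$

**Assumption 1 (Problem class).** The set $X$ is the unit ball of $\mathbb R^n$. Each $\ell_i:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz, with $|\ell_i|\le1$ on $X$.

We observe $\tau\ge0$ training samples and $m\ge1$ calibration samples, all i.i.d. from an unknown $p^\star\in\Delta_d$. Let $\hat p$ be the empirical distribution of the calibration sample, and fix $\beta\in(0,1/4]$.

**Definition 1 (Design).** A *calibrated rule* is a set-valued map $\mathcal A:\Delta_d\rightrightarrows\Delta_d$ such that

1. the graph $\{(q,p):p\in\mathcal A(q)\}$ is closed and convex;
2. $\mathbb P[p^\star\in\mathcal A(\hat p)]\ge1-\beta$ for every $p^\star\in\Delta_d$.

A *design* assigns a calibrated rule to each value of the training sample. It may depend arbitrarily on $L$.

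Condition 2 requires coverage whatever the outcome of training, as in [5], [6]. Condition 1 separates calibration from training. Some such restriction is necessary, since otherwise part of the calibration sample could itself be used for training.

Condition 1 holds for $\phi$-divergence balls, optimal transport balls, and balls in integral probability metrics, including the set of [4]. It holds for the set of [6] with Kolmogorov–Smirnov calibration. It also holds for the half-space $\{p:\langle p,v\rangle\le\alpha(q)\}$ of [5]. Indeed, the Hoeffding bound is affine in $q$, and the ordered mean bound is the concave function

$$\alpha(q)=\gamma\max_iv_i+\max\Big\{\langle w,v\rangle:0\le w\le q,\ \textstyle\sum_iw_i=1-\gamma\Big\}.$$

Taking $p^\star=e_i$ in condition 2 gives $e_i\in\mathcal A(e_i)$. By convexity, every calibrated rule therefore satisfies

$$q\in\mathcal A(q)\qquad\text{for all }q\in\Delta_d.\tag{2}$$

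A design yields the certificate

$$\hat V=\min_{x\in X}\ \max_{p\in\mathcal A(\hat p)}V(x,p),\tag{DRO}$$

and any minimizer $\hat x$ satisfies $\mathbb P[V(\hat x,p^\star)\le\hat V]\ge1-\beta$. Our goal is to determine the *minimax conservatism*

$$\Gamma=\sup_L\ \inf_{\text{designs}}\ \sup_{p^\star\in\Delta_d}\ \mathbb E\big[\hat V-V^\star(p^\star)\big]_+,$$

where $L$ ranges over the costs in Assumption 1.

The answer involves $b=\log(1/\beta)$, $\varepsilon=\min\{1,\sqrt{b/m}\}$, $\kappa=\min\{n,d\}$ and, for integers $N\ge1$,

$$h(N)=N\log\Big(1+\frac dN\Big),\qquad H(N)=\min\{n,h(N)\},$$

$$\rho(N)=\min\Big\{N^{-1/2},\ N^{-1/4}\sqrt{H(N)/m}\Big\}.$$

Note that $b>1$, that $h$ is strictly increasing, and that

$$\min\{N,d\}\log2\le h(N)\le d.\tag{3}$$

## III. Multilevel Cost-Aware DRO

### A. Motivation

A training sample can provide more than a candidate decision. It also provides an affine minorant $a$ of $L$ whose expected value is nearly exact at good decisions. In the decomposition

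$$L(x)=a(x)+\big(L(x)-a(x)\big),$$

the first term can be calibrated uniformly in $x$ at no cost in dimension. The second term is nonnegative, with mean of order $\tau^{-1/2}$ at the optimum. Its variance is then equally small, which makes it cheap to calibrate.

Carmon, Livni and Yehudayoff [9] use such a decomposition, taken at the unknown optimum, to analyze empirical risk minimization. An ambiguity set cannot refer to that optimum, so we use the lower models generated by stochastic subgradient descent [10]. We then refine the decomposition using *all* models that larger training samples could have produced. Each refinement lowers the variance and enlarges the family of directions to be calibrated.

### B. Affine models

A *model* is a pair $(\bar x,a)$, where $\bar x\in X$ and $a:\mathbb R^n\to\mathbb R^d$ is affine, has $1$-Lipschitz entries, and satisfies $-3\le a\le L$ on $X$. Its *gap* under $p$ is

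$$G=V(\bar x,p)-\min_{x\in X}\langle p,a(x)\rangle.$$

Since $V^\star(p)$ lies between the two terms of this difference, we have, for all $x\in X$,

$$V(\bar x,p)-V^\star(p)\le G,\qquad\langle p,L(x)-a(x)\rangle\le V(x,p)-V^\star(p)+G.\tag{4}$$

**Lemma 1 (Models from samples).** For each $N\ge1$ there is a map from $\Xi^{N-1}$ to models such that, for every $p$, an i.i.d. sample from $p$ gives $\mathbb EG\le2/\sqrt N$. If $N\le d$, its range $\mathcal M_N$ satisfies $\log|\mathcal M_N|\le3h(N)$.

*Proof.* Fix subgradients $g_i(x)\in\partial\ell_i(x)$. Given $\xi_1,\dots,\xi_{N-1}$, set $x_1=0$ and let $x_{t+1}$ be the projection of $x_t-N^{-1/2}g_{\xi_t}(x_t)$ onto $X$. Then

$$\bar x=\frac1N\sum_{t=1}^Nx_t,\qquad a_i(x)=\frac1N\sum_{t=1}^N\big(\ell_i(x_t)+\langle g_i(x_t),x-x_t\rangle\big)\tag{5}$$

is a model. With $\bar g_t=\sum_ip_ig_i(x_t)$, convexity gives $NG\le\max_{x\in X}\sum_t\langle\bar g_t,x_t-x\rangle$.

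Introduce one more independent draw $\xi_N$. Telescoping $\|x_t-x\|^2$ gives the usual bound $\sum_t\langle g_{\xi_t}(x_t),x_t-x\rangle\le\sqrt N$ for all $x\in X$. The vectors $\zeta_t=\bar g_t-g_{\xi_t}(x_t)$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le1$. Hence $\mathbb E\sum_t\langle\zeta_t,x_t\rangle=0$ and $\mathbb E\|\sum_t\zeta_t\|\le\sqrt N$, so $\mathbb EG\le2/\sqrt N$.

Now average (5) over all orderings of the sample. Models form a convex set on which $G$ is convex, so the bound persists. The result depends only on the multiset of observations. Thus $\log|\mathcal M_N|\le\log\binom{N+d}{N}\le N+h(N)$, which is at most $3h(N)$ for $N\le d$ by (3). ∎

### C. Ambiguity set and coverage

If $b>m$, we take $\mathcal A\equiv\Delta_d$. Assume from now on in this section that $b\le m$.

Set $N_j=2^j(\tau+1)$. Let $J$ be the largest $j\ge1$ such that

$$h(N_j)\le\kappa\log2\qquad\text{and}\qquad(H(N_j)+b)\sqrt{N_j}\le m,\tag{6}$$

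and let $J=0$ if there is none. By monotonicity, (6) holds for all $j\in[J]$. For these $j$, we have $N_j\le d$ and $H(N_j)=h(N_j)\ge N_j\log2$.

Call the construction *truncated* if the second inequality in (6) fails at $j=J+1$, and *full* otherwise. In the full case the first inequality fails there, so

$$H(N_{J+1})\ge\kappa\log2.\tag{7}$$

Let $\mathcal K_0=\{(\bar x_0,a_0)\}$ contain the model (5) computed from the training sample, with $N=N_0$. For $j\in[J]$, let $\mathcal K_j=\mathcal M_{N_j}$, which does not depend on the data. We write $a\in\mathcal K_j$ when $a$ belongs to a model in $\mathcal K_j$. Define families of directions $\mathcal F_j\subseteq\mathbb R^d$ and numbers $u_j$ as follows.

| Level $j$ | Directions $\mathcal F_j$ | $u_j$ |
|---|---|---|
| $0$ | $a_0(x)$, for $x\in X$ | $b+2$ |
| $1,\dots,J$ | $a(x)-a'(x)$, for $a\in\mathcal K_j$, $a'\in\mathcal K_{j-1}$, $x\in X$ | $b+7h(N_j)$ |
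| $J+1$, truncated | $L(\bar x)-a(\bar x)$, for $(\bar x,a)\in\mathcal K_J$ | $b+2+\log\lvert\mathcal K_J\rvert$ |
| $J+1$, full | $L(x)-a(x)$, for $a\in\mathcal K_J$, $x\in X$ | $b+2+\log\lvert\mathcal K_J\rvert+12\kappa$ |

Set $\lambda_0=\varepsilon/4$ and $\lambda_j=\frac14\min\{1,(u_j\sqrt{N_j}/m)^{1/2}\}$ for $j\ge1$. With $r_j=16u_j/(\lambda_jm)+4/\sqrt m$, the proposed ambiguity set is

$$\mathcal A(q)=\big\{p\in\Delta_d:\ \langle p-q,f\rangle\le\lambda_j\langle q,|f|\rangle+r_j\ \ \forall f\in\mathcal F_j,\ 0\le j\le J+1\big\}.\tag{8}$$

**Proposition 1 (Coverage).** For every training sample, (8) is a calibrated rule.

*Proof.* The constraints are affine in $(q,p)$, which gives condition 1.

All directions satisfy $|f|\le4$. Apply Lemma A.1 with $\mu=\lambda_j/4$ and $u=u_j$, noting that $\mu f^2\le\lambda_j|f|$ and that the Lipschitz constants are at most $2$. Level $0$ fails with probability at most $\beta e^{-2}$. Level $j\in[J]$ involves at most $e^{6h(N_j)}$ affine maps, so it fails with probability at most $\beta e^{-h(N_j)}\le\beta2^{-N_j}$. Over $j\in[J]$, these bounds sum to at most $\beta/2$.

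For level $J+1$, take a union bound over $\mathcal K_J$. Use Lemma A.1 with constant $f$ in the truncated case, and Lemma A.2 in the full case. The failure probability is at most $\beta e^{-2}$. The total over all levels is less than $\beta$. ∎

### D. Tractable case

If $\tau\ge\kappa$ or $d\ge2^n$, then $h(N_1)>\kappa\log2$, so $J=0$. Define

$$U(x)=\big\langle\hat p,\ (1+\lambda_1)L(x)-\lambda_1a_0(x)\big\rangle+3\lambda_0+r_0+r_1.\tag{9}$$

Adding the constraints of the two levels gives $\max_{p\in\mathcal A(\hat p)}V(x,p)\le U(x)$. This holds for all $x\in X$ in the full case, and for $x=\bar x_0$ in the truncated case. The function $U$ is convex, so a valid certificate can be computed as follows.

**Algorithm 1** (for $J=0$).

1. Compute $(\bar x_0,a_0)$ from (5), in one pass over the training sample.
2. In the truncated case, set $\hat x=\bar x_0$. In the full case, let $\hat x$ minimize $U$ over $X$.
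3. Return $\hat x$ and the certificate $U(\hat x)$.

## IV. Theoretical Properties

We now show that (8) is optimal among all designs.

**Theorem 1 (Minimax conservatism).** For all $n,m\ge1$, $d\ge2$, $\tau\ge0$ and $\beta\in(0,1/4]$,

$$\Gamma\ \asymp\ \min\Big\{1,\sqrt{\tfrac{\log(1/\beta)}m}\Big\}+\max_{N>\tau}\ \min\Bigg\{\frac1{\sqrt N},\ \sqrt{\frac{\min\{n,\ N\log(1+d/N)\}}{m\sqrt N}}\Bigg\}.$$

The upper bound is attained by the design of Section III-C, and by Algorithm 1 when $J=0$.

The right-hand side is $\varepsilon+\max_{N>\tau}\rho(N)$. We prove the two inequalities in turn.

### A. Upper bound

The case $b>m$ is trivial, since $\hat V-V^\star(p^\star)\le2$. Assume $b\le m$, and fix $L$ and $p^\star$.

By Lemma 1, for each $j\in[J]$ some $(\bar x_j,a_j)\in\mathcal K_j$ has gap at most $2/\sqrt{N_j}$ under $p^\star$. For $j=0$ the same bound holds in expectation. Let $x=\bar x_J$ in the truncated case, and let $x$ minimize $V(\cdot,p^\star)$ in the full case. Put $D=V(x,p^\star)-V^\star(p^\star)\ge0$. By (4),

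$$\mathbb ED\le2/\sqrt{N_J},\qquad\mathbb E\langle p^\star,L(x)-a_j(x)\rangle\le4/\sqrt{N_j}\quad(0\le j\le J).$$

Write $L(x)=\sum_{j=0}^{J+1}f_j$, where

$$f_0=a_0(x),\qquad f_j=a_j(x)-a_{j-1}(x)\quad(j\in[J]),\qquad f_{J+1}=L(x)-a_J(x).$$

Then $f_j\in\mathcal F_j$. For $j\in[J]$, we have $|f_j|\le(L-a_j)(x)+(L-a_{j-1})(x)$. Since $x$ and the $f_j$ are independent of $\hat p$, it follows that $\mathbb E\langle\hat p,|f_j|\rangle\le10/\sqrt{N_j}$ for $j\in[J+1]$. Also, $|f_0|\le3$ and $\mathbb E|\langle\hat p-p^\star,L(x)\rangle|\le m^{-1/2}$.

Summing the constraints (8) for $f_0,\dots,f_{J+1}$ gives

$$\hat V\le\langle\hat p,L(x)\rangle+3\lambda_0+r_0+\sum_{j=1}^{J+1}\big(\lambda_j\langle\hat p,|f_j|\rangle+r_j\big).$$

For $J=0$ the right-hand side is $U(x)$, so the rest of the argument also covers Algorithm 1. Since $3\lambda_0+r_0\lesssim\varepsilon$, the choice of $\lambda_j$ yields

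$$\mathbb E[\hat V-V^\star(p^\star)]_+\lesssim\varepsilon+\mathbb ED+\sum_{j=1}^{J+1}C_j,\qquad C_j=N_j^{-1/4}\sqrt{\frac{u_j}m}+\frac{u_j}m+\frac1{\sqrt m}.\tag{10}$$

Let $\phi_j=N_j^{-1/4}\sqrt{(H(N_j)+b)/m}$. The second inequality in (6) reads $\phi_j\le N_j^{-1/2}$, and it implies $(H(N_j)+b)/m\le\phi_j$. Moreover,

$$\min\{\phi_j,N_j^{-1/2}\}\le\rho(N_j)+N_j^{-1/4}\varepsilon.\tag{11}$$

*Levels $j\in[J]$.* Here $u_j\lesssim H(N_j)+b$ and $H(N_j)\ge N_j\log2$. Hence

$$C_j\lesssim\phi_j\le\rho(N_j)+N_j^{-1/4}\varepsilon,\qquad\rho(N_j)=N_j^{-1/4}\sqrt{h(N_j)/m}.$$

Because $N_J\le d$, we have $\log(1+2^id/N_J)\le(1+i)\log(1+d/N_J)$. Therefore $\rho(N_{J-i})\le2^{-i/4}\sqrt{1+i}\,\rho(N_J)$ for $0\le i<J$. If $J\ge1$, summing gives $\sum_{j\in[J]}C_j\lesssim\rho(N_J)+\varepsilon$.

*Last level, full case.* Here $D=0$ and $\log|\mathcal K_J|\le3\kappa$. By (7), $u_{J+1}\lesssim H(N_{J+1})+b$. Since $\phi_{J+1}\le N_{J+1}^{-1/2}$, (11) gives $C_{J+1}\lesssim\rho(N_{J+1})+\varepsilon$.

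*Last level, truncated case.* If $J\ge1$, then $u_{J+1}\lesssim u_J$, so $C_{J+1}\lesssim C_J$. If $J=0$, then $u_1=b+2$, so $C_1\lesssim\varepsilon$. Since now $\phi_{J+1}>N_{J+1}^{-1/2}$, (11) gives $\mathbb ED\lesssim N_{J+1}^{-1/2}\le\rho(N_{J+1})+\varepsilon$.

Every $N_j$ exceeds $\tau$, so substituting into (10) proves the upper bound. ∎

### B. Lower bound

The main idea is to write $\hat p$ as an average of other empirical distributions, each of which retains only *one* calibration observation about the location of the optimum. At each of these, the rule cannot tell which direction matters, so it must be wide in that direction. Convexity then carries this width back to $\hat p$.

The instance combines Feldman's hinge functions [11] with the biased signs used in lower bounds for stochastic optimization [12].

**Step 1: the term $\varepsilon$.** Let $\ell_1\equiv1$ and let all other costs vanish. Take $p^\star=(\frac12,\frac12,0,\dots)$ and $p'=(\frac12+\frac\varepsilon4,\frac12-\frac\varepsilon4,0,\dots)$. Under $(p')^{\otimes m}$, the density of $(p^\star)^{\otimes m}$ has second moment

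$$(1-\varepsilon^2/4)^{-m}\le e^{m\varepsilon^2/2}\le\beta^{-1/2}.$$

By coverage at $p'$ and Cauchy–Schwarz, any calibrated rule excludes $p'$ with probability at most $\beta^{1/4}<3/4$ under $p^\star$. When $p'$ is included, $\hat V\ge V^\star(p^\star)+\varepsilon/4$. Thus

$$\Gamma\ge\varepsilon/16\ge1/(16\sqrt m).\tag{12}$$

It remains to show that $\rho(N)\lesssim\Gamma$ for each $N>\tau$. If $N>m$ or $H(N)<6400$, this follows from (12). Assume therefore that $\tau<N\le m$ and $H(N)\ge6400$.

**Step 2: the instance.** Take $B$, $s$, $\nu=Bs$, $k$ and the unit vectors $w_\omega$, $\omega\in\{\pm1\}^k$, from Lemma A.3. Regard $\mathbb R^\nu$ as a subspace of $\mathbb R^n$, divided into $B$ blocks of $s$ coordinates. We use two kinds of scenarios.

- A *linear* scenario is a unit vector $\zeta$ with entries $\pm s^{-1/2}$ on one block and zeros elsewhere. Its cost is $-\langle\zeta,x\rangle$.
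- A *hinge* scenario is a pair $(i,\epsilon)\in[k]\times\{\pm1\}$. Its cost is $\max_{\omega:\,\omega_i=\epsilon}[\langle w_\omega,x\rangle-\frac12]_+$.

There are $B2^s+2k\le d$ such scenarios. Any remaining ones get cost and probability zero. Assumption 1 holds. Set

$$\delta=\frac1{24}\sqrt{\frac BN},\qquad\theta=\frac1{24\sqrt N},\qquad t=\frac\theta2,\qquad\gamma=\min\Big\{1,\frac1{24}\sqrt{\frac k{tm}}\Big\}.$$

Let $\pi_\omega$ be the distribution on linear scenarios that picks a block uniformly and then picks independent signs, with mean $\delta\operatorname{sign}((w_\omega)_j)$ in coordinate $j$. Its mean vector is $\theta w_\omega$. For $\sigma\in\{\pm1\}^k$, let $\eta_\sigma$ give mass $(1+\gamma\epsilon\sigma_i)/(2k)$ to $(i,\epsilon)$.

Fix any design. Draw $\omega$ and $\sigma$ independently and uniformly, and let

$$p^\star=(1-t)\pi_\omega+t\eta_\sigma.$$

Probabilities and expectations below include this draw.

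**Step 3: decomposing the sample.** Given $(\omega,\sigma)$, draw independently $c_l\sim\operatorname{Bernoulli}(t)$, $\zeta_l\sim\pi_\omega$ and $\psi_l\sim\eta_\sigma$, for $l\in[m]$. Let the $l$th calibration observation be $\psi_l$ if $c_l=1$, and $\zeta_l$ otherwise. Put $\hat t=\frac1m\sum_lc_l$ and

$$q_l=(1-\hat t)e_{\zeta_l}+\frac1m\sum_{l'=1}^mc_{l'}e_{\psi_{l'}}.$$

Let the weights $\alpha_l$ be uniform on $\{l:c_l=0\}$, or on $[m]$ if that set is empty. Then $\hat p=\sum_l\alpha_lq_l$.

With $\mathcal A$ the rule selected by the training sample, define

$$\Sigma_l=\big\{\sigma'\in\{\pm1\}^k:\ (1-t)e_{\zeta_l}+t\eta_{\sigma'}\in\mathcal A(q_l)\big\}.$$

Conditionally on $\omega$, $\sigma$, $\zeta_1$ and the training sample, $q_1$ is the empirical distribution of $m$ i.i.d. draws from $(1-t)e_{\zeta_1}+t\eta_\sigma$. Coverage therefore gives

$$\mathbb P[\sigma\in\Sigma_1]\ge3/4.\tag{13}$$

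**Step 4: the rule cannot avoid $\omega$.** Call $l$ *good* if some $\sigma'\in\Sigma_l$ satisfies $\langle\sigma',\omega\rangle\ge k/2$. Equivalently, $\omega$ is within Hamming distance $k/4$ of $\Sigma_l$. Let $F$ be the event that $\sigma\in\Sigma_1$ but $1$ is not good.

The set $\Sigma_1$ is a function of the data $Y$ consisting of the training sample, $\zeta_1$, all the $c_l$, and those $\psi_l$ with $c_l=1$. Let $\mathbb Q$ be the law of $(\omega,\sigma,Y)$ when the data are drawn with $\pi_\omega$ and $\eta_\sigma$ replaced by uniform distributions. The function $Y\mapsto\Sigma_1$ is left unchanged.

Under $\mathbb Q$, the data $Y$ are independent of $(\omega,\sigma)$. Fix $Y$ with $\Sigma_1\ne\emptyset$. The difference of Hamming distances $\operatorname{dist}(\omega,\Sigma_1)-\operatorname{dist}(\sigma,\Sigma_1)$ has mean zero, and it changes by at most one when any of the $2k$ signs is flipped. On $F$ it exceeds $k/4$. McDiarmid's inequality gives $\mathbb Q[F]\le e^{-k/16}$.

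Next we bound the second moment of $d\mathbb P/d\mathbb Q$, which factorizes given $(\omega,\sigma)$. The draw $\zeta_1$ contributes $(1+\delta^2)^s$. Each $c_l$, together with $\psi_l$ when observed, contributes $1+t\gamma^2$. Each training observation contributes

$$(1-t)(1+\delta^2)^s+t(1+\gamma^2)\le(1+\delta^2)^s(1+t\gamma^2).$$

Using $\tau+1\le N\le m$ and $\nu\le16k$, we obtain

$$\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]\le\exp\big(Ns\delta^2+2mt\gamma^2\big)\le\exp\Big(\frac{\nu+2k}{576}\Big)\le e^{k/32}.$$

Cauchy–Schwarz and $k\ge100$ give $\mathbb P[F]\le e^{-k/64}<1/4$. By (13), the index $1$ is good with probability at least $1/2$.

Let $W=\sum_{l\text{ good}}\alpha_l$. Conditionally on everything except $\zeta_1,\dots,\zeta_m$, the weights are fixed and all indices are equally likely to be good. Hence $\mathbb EW\ge1/2$.

**Step 5: a costly member of the ambiguity set.** For good $l$, let $p'_l=(1-t)e_{\zeta_l}+t\eta_{\sigma'}$, where $\sigma'\in\Sigma_l$ and $\langle\sigma',\omega\rangle\ge k/2$. For other $l$, let $p'_l=q_l$. By (2) and convexity of the graph,

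$$p':=\sum_l\alpha_lp'_l\in\mathcal A(\hat p).$$

For a distribution $p$, let $z(p)=\sum_\zeta p_\zeta\zeta$, summed over linear scenarios. Let $y(p)$ be its mass on $\{(i,\omega_i):i\in[k]\}$. Then

$$z(p^\star)=\bar\theta w_\omega,\quad\text{with }\bar\theta=(1-t)\theta\ge t,\qquad y(p^\star)=\frac t2+\frac{t\gamma\langle\sigma,\omega\rangle}{2k}.$$

For good $l$, we have $t/2+t\gamma/4\le y(p'_l)\le t$ and $z(p'_l)-z(q_l)=(\hat t-t)\zeta_l$. For other $l$, we have $y(p'_l)=y(\hat p)\le\hat t$. Consequently,

$$\|z(p')-z(\hat p)\|\le|\hat t-t|,\qquad\frac t2+\frac{Wt\gamma}4-\Big|y(\hat p)-\frac t2\Big|\le y(p')\le\bar\theta+|\hat t-t|.\tag{14}$$

All hinge costs are nonnegative, and the cost of $(i,\omega_i)$ is at least $\langle w_\omega,x\rangle-\frac12$. For every $x\in X$, it follows that

$$\begin{aligned}V(x,p')&\ge-\|z(p')-y(p')w_\omega\|-\tfrac12y(p')\\&\ge-\|z(p')-z(p^\star)\|-|\bar\theta-y(p')|-\tfrac12y(p')\\&\ge-\bar\theta+\tfrac12y(p')-\|z(\hat p)-z(p^\star)\|-3|\hat t-t|,\end{aligned}$$

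where the last step uses (14). On the other hand, the separation of the vectors $w_\omega$ gives $V(w_\omega,p^\star)=-\bar\theta+\frac12y(p^\star)$. Therefore

$$\hat V-V^\star(p^\star)\ge\tfrac12\big(y(p')-y(p^\star)\big)-\|z(\hat p)-z(p^\star)\|-3|\hat t-t|.$$

We have $\mathbb Ey(p^\star)=t/2$, and second moment bounds give

$$\mathbb E\|z(\hat p)-z(p^\star)\|\le\frac1{\sqrt m},\qquad\mathbb E|\hat t-t|\le\frac1{2\sqrt m},\qquad\mathbb E\Big|y(\hat p)-\frac t2\Big|\le\frac1{2\sqrt m}+\frac{t\gamma}{2\sqrt k}.$$

Together with (14), $\mathbb EW\ge1/2$ and $k\ge100$, these imply

$$\mathbb E[\hat V-V^\star(p^\star)]\ge\frac{t\gamma}{32}-\frac3{\sqrt m}.$$

Some fixed $(\omega,\sigma)$ attains at least this average. The design was arbitrary, so the right-hand side is a lower bound on $\Gamma$. Finally, $t\gamma=\min\{t,\frac1{24}\sqrt{tk/m}\}\gtrsim\rho(N)$, because $k\ge H(N)/128$. By (12), $\rho(N)\lesssim\Gamma+m^{-1/2}\lesssim\Gamma$. ∎

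### C. Selection of $\tau$

Theorem 1 answers the question in the title.

**Corollary 1 (Required training size).** Fix $\beta$, and let $T=\min\{m,n^2,d^2\}$. Along any sequence of parameters $(\tau,m,n,d)$, we have $\Gamma=O(m^{-1/2})$ if and only if $\tau+1=\Omega(T)$.

*Proof.* We have $m\rho(N)^2=\min\{m/N,H(N)/\sqrt N\}$. Since $H(N)\le\kappa$, this is at most $\max\{1,T/N\}$, which proves sufficiency.

By (3), $m\rho(N)^2\gtrsim\min\{\sqrt N,\sqrt{T/N}\}$ for $N\le T$. If $\tau+1\le T$, take $N=\max\{\tau+1,\lceil\sqrt T\rceil\}$. This gives $m\Gamma^2\gtrsim(T/(\tau+1))^{1/4}$, which proves necessity. ∎

The heuristic of [5] asymptotically assigns a constant fraction of the data to training. Corollary 1 shows that, when $n,d\gtrsim\sqrt m$, every design attaining the rate $m^{-1/2}$ must do so. For smaller problems, this requirement comes from using only one half-space.

**Proposition 2 (One half-space).** Restrict the designs to sets $\{p\in\Delta_d:\langle p,v\rangle\le\alpha(\hat p)\}$, with $v$ determined by the training sample. The minimax conservatism is then $\asymp\varepsilon+(\tau+1)^{-1/2}$, for all $n\ge1$ and $d\ge2$.

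*Proof.* For the upper bound, take $v=L(\bar x_0)$ and $\alpha(q)=\langle q,v\rangle+\sqrt{2b/m}$. Hoeffding's inequality gives coverage. The bound follows from $\hat V\le\min\{1,\alpha(\hat p)\}$, Lemma 1 and (4).

For the lower bound, Step 1 gives the term $\varepsilon$. Next let $\ell_1(x)=x_1$ and $\ell_2(x)=-x_1$, and let all other costs vanish. Then $V^\star(p)=-|p_1-p_2|$. Put $\theta=\frac14(\tau+1)^{-1/2}$ and $p^\pm=\frac12(1\pm\theta,1\mp\theta,0,\dots)$, with midpoint $p^0$.

For every $v$, at least one sign $\epsilon$ satisfies $\langle p^0,v\rangle\le\langle p^\epsilon,v\rangle$. Fix a sign for which this holds with probability at least $1/2$ when training on $p^0$. The total variation distance between the laws of the training sample under $p^0$ and $p^\epsilon$ is at most $\frac12\sqrt{(1+\theta^2)^\tau-1}<1/6$. So the inequality holds with probability at least $1/3$ when $p^\star=p^\epsilon$.

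On that event, $p^\star\in\mathcal A(\hat p)$ implies $p^0\in\mathcal A(\hat p)$, and hence $\hat V\ge0=V^\star(p^\star)+\theta$. By coverage, the conservatism is at least $\theta/4$. ∎

## V. Illustrative Examples

The formula of Theorem 1 simplifies in several regimes.

*Many scenarios or a large training set.* If $d\ge2^n$ or $\tau\ge\kappa$, then $H(N)\asymp\kappa$ for all $N>\tau$. Hence

$$\Gamma\asymp\varepsilon+\min\Big\{(\tau+1)^{-1/2},\ (\tau+1)^{-1/4}\sqrt{\kappa/m}\Big\}.$$

Training thus reduces the usual term $\sqrt{\kappa/m}$ by the fourth root of the training size. Algorithm 1 attains this rate.

*A moderate number of scenarios, without training.* Let $\tau=0$, $d\ge n^2$ and $\log d\le\min\{n,m\}$. Then $H(N)\asymp\min\{n,N\log d\}$. Up to constants, $\rho(N)$ increases until $N=\min\{(m/\log d)^{2/3},n/\log d\}$ and decreases afterwards. This gives

$$\Gamma\asymp\varepsilon+\min\Big\{\Big(\frac{\log d}m\Big)^{1/3},\ \frac{(n\log d)^{1/4}}{\sqrt m}\Big\}.$$

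*Few scenarios.* Since $\log(1+y)\le\sqrt y$, we always have $\rho(N)\le d^{1/4}/\sqrt m$. If $\tau<d\le n$ and $d^{3/2}\le m$, then $N=d$ attains this order. Hence

$$\Gamma\asymp\varepsilon+d^{1/4}/\sqrt m.$$

In this regime, the first $d-1$ training samples do not change the rate at all.

For a concrete comparison, fix $\beta$ and let $n\asymp m^{2/5}$. The table lists the exponent $a$ in the rate $m^{-a}$, so larger is better. The first row is the guarantee obtained from the covering argument of [4], ignoring logarithms. The other rows are exact minimax orders.

| Training size $\tau$ | $0$ | $m^{2/5}$ | $m^{3/5}$ | $m^{4/5}$ | $m$ |
|---|---|---|---|---|---|
| Uniform bound over decisions [4] | 0.30 | 0.30 | 0.30 | 0.30 | 0.30 |
| Best single half-space | 0 | 0.20 | 0.30 | 0.40 | 0.50 |
| Optimal design, $d\ge2^n$ | 0.30 | 0.40 | 0.45 | 0.50 | 0.50 |
| Optimal design, $d=n$ | 0.40 | 0.40 | 0.45 | 0.50 | 0.50 |

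## VI. Conclusion and Future Work

We determined how the conservatism of cost-aware DRO depends on the data used to shape the ambiguity set. Order $\min\{m,n^2,d^2\}$ training samples are necessary and sufficient for the rate $m^{-1/2}$, and the multilevel set (8) is rate-optimal at every training size.

The results are worst-case over convex Lipschitz costs, and the constants have not been optimized. The lower bound uses both conditions of Definition 1. It does not cover sets that are valid only on average over the training sample, or certificates that do not come from a confidence set. We leave open the trade-off under average coverage, and the efficient computation of a rate-optimal certificate when $J\ge1$.

## Appendix: Technical Lemmas

In the first two lemmas, $\hat p$ is the empirical distribution of $m$ i.i.d. draws from $p$, and $u>0$. The first uses the Gaussian perturbation technique of PAC-Bayesian analysis (see, e.g., [13]). The second is a chaining argument with lower brackets.

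**Lemma A.1 (Affine families).** Let $f:\mathbb R^n\to\mathbb R^d$ be affine with $K$-Lipschitz entries. Let $\mu>0$ satisfy $\mu f\le1/4$ on $X$. With probability at least $1-e^{-u}$, for all $x\in X$,

$$\langle p-\hat p,f(x)\rangle\le\mu\langle\hat p,f(x)^2\rangle+\frac u{\mu m}+\frac{2K}{\sqrt m}.$$

*Proof.* For $\vartheta\in\mathbb R^n$, let $y(\vartheta)=\min\{\mu f(\vartheta),1/2\}$ entrywise, and put

$$Z(\vartheta)=\exp\big(m\langle p,y(\vartheta)\rangle-m\langle\hat p,y(\vartheta)+y(\vartheta)^2\rangle\big).$$

Since $e^{-y-y^2}\le1-y$ for $y\le1/2$, we have $\mathbb EZ(\vartheta)\le1$. If $K=0$, Markov's inequality proves the claim.

Otherwise, set $s^2=1/(2\mu K\sqrt m)$. With probability at least $1-e^{-u}$, the integral of $Z$ against $\mathcal N(0,s^2I)$ is at most $e^u$. On this event, the Donsker–Varadhan inequality gives, for all $x\in X$,

$$\mathbb E_{\vartheta\sim\mathcal N(x,s^2I)}\log Z(\vartheta)\le u+\frac1{2s^2}.$$

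Write $\mu f_i(\vartheta)=\mu f_i(x)+w_i$, where $w_i$ is centered with variance at most $\mu^2s^2K^2$. Then

$$y_i\ge\mu f_i(\vartheta)-[w_i-\tfrac14]_+\ge\mu f_i(\vartheta)-w_i^2,\qquad y_i+y_i^2\le\mu f_i(\vartheta)+\mu^2f_i(\vartheta)^2.$$

Taking expectations over $\vartheta$ yields

$$\langle p-\hat p,f(x)\rangle\le\mu\langle\hat p,f(x)^2\rangle+\frac u{\mu m}+2\mu s^2K^2+\frac1{2\mu s^2m}.$$

Each of the last two terms equals $K/\sqrt m$. ∎

**Lemma A.2 (Nonnegative families).** Let $f:X\to[0,4]^d$ have $2$-Lipschitz entries, and let $0<\lambda\le1/2$. With probability at least $1-e^{-u}$, for all $x\in X$,

$$\langle p-\hat p,f(x)\rangle\le\lambda\langle\hat p,f(x)\rangle+\frac{16(u+12\kappa)}{\lambda m}.$$

*Proof.* For $k\ge1$, the set $f(X)$ has a net of radius $2\cdot4^{-k}$ in the maximum norm, with at most $(1+2\cdot4^k)^\kappa\le9^{k\kappa}$ points. To obtain it, cover $X$ if $n\le d$, and cover $[0,4]^d$ otherwise.

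Let $f^k(x)$ be the positive part of a net point nearest to $f(x)$, after subtracting $2\cdot4^{-k}$ from every entry. Set $f^0=0$. Then $0\le f^k\le f$ and $f-f^k\le4^{1-k}$. Thus $f=\sum_{k\ge1}\delta_k$, where $\delta_k=f^k-f^{k-1}$ takes at most $81^{k\kappa}$ values and satisfies $|\delta_k|\le\min\{f,4^{2-k}\}$.

Apply Lemma A.1 to each value of $\delta_k$, with $K=0$, $\mu_k=2^{k-4}\lambda$, and $u+6k\kappa$ in place of $u$. This is allowed because $\mu_k|\delta_k|\le2^{-k}\lambda\le1/4$. The total failure probability is at most $e^{-u}\sum_{k\ge1}(81e^{-6})^{k\kappa}\le e^{-u}$. Outside that event,

$$\langle p-\hat p,\delta_k(x)\rangle\le2^{-k}\Big(\lambda\langle\hat p,f(x)\rangle+\frac{16(u+6k\kappa)}{\lambda m}\Big)$$

for all $k$ and $x$. Summing over $k$ proves the claim. ∎

**Lemma A.3 (Packing).** Suppose $H(N)\ge6400$. There are positive integers $B\le N$ and $s$ such that $\nu=Bs$ and $k=\lfloor\nu/8\rfloor$ satisfy

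$$H(N)/8\le\nu\le n,\qquad B2^s+2k\le d,\qquad k\ge\max\{100,\nu/16\}.$$

Moreover, there are vectors $w_\omega\in\{\pm\nu^{-1/2}\}^\nu$, $\omega\in\{\pm1\}^k$, with $\langle w_\omega,w_{\omega'}\rangle\le1/2$ whenever $\omega\ne\omega'$.

*Proof.* If $d\ge4N$, set $B_0=N$ and $s_0=\lfloor\log_2(d/(2N))\rfloor\ge1$. Then $h(N)\le N\log(1+2^{s_0+2})\le3B_0s_0$. If $d<4N$, set $B_0=\lfloor d/4\rfloor$ and $s_0=1$. Then $h(N)\le d\le8B_0s_0$. In both cases, $B_0\le N$ and $B_02^{s_0}\le d/2$.

Take $s=\min\{s_0,n\}$ and $B=\min\{B_0,\lfloor n/s\rfloor\}$. Then $n\ge\nu\ge\min\{B_0s_0,n/2\}\ge H(N)/8\ge800$. The bounds on $k$ follow, and $2k\le\nu\le B2^s\le d/2$.

By Hoeffding's inequality, a given vector in $\{\pm\nu^{-1/2}\}^\nu$ has inner product above $1/2$ with at most a fraction $e^{-\nu/8}$ of these vectors. Greedy selection therefore yields at least $e^{\nu/8}\ge2^k$ vectors with the required separation. ∎
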